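# A short convergence proof for a common element of a maximal monotone inclusion, a generalized mixed equilibrium problem and a fixed point problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Zhang, Su and Cheng on a shrinking projection method for a uniformly closed family of relatively quasi-nonexpansive mappings, a maximal monotone operator and a generalized mixed equilibrium problem having a common solution. One inequality, obtained from the three-point identity, controls all four stages of the iteration. Apart from textbook facts, we quote only the two classical existence theorems needed to define the resolvents. The algorithm and the conditions on its parameters are unchanged. The space is assumed to be smooth and uniformly convex; uniform smoothness is not needed.

**Keywords:** Relatively quasi-nonexpansive mapping; Generalized $f$-projection; Three-point identity; Strong convergence

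**Mathematics Subject Classification:** 47H05; 47H09; 47H10

## 1. Introduction

Hybrid methods force a fixed point iteration to converge in norm by projecting the starting point onto convex sets that contain all solutions [2,3]. This note concerns the method of this kind studied by Zhang, Su and Cheng [1].

Let $C$ be a nonempty closed convex subset of a smooth real Banach space $E$ with normalized duality mapping $J$, and put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2\ \ge\ (\|x\|-\|y\|)^2 .$$
A mapping $S:C\to C$ is *relatively quasi-nonexpansive* if its fixed point set $\operatorname{Fix}(S)$ is nonempty and $\phi(w,Sx)\le\phi(w,x)$ for $w\in\operatorname{Fix}(S)$, $x\in C$. A family $\{S_n\}$ is *uniformly closed* if $x_n\to p$ and $x_n-S_nx_n\to0$ together imply $p\in\bigcap_n\operatorname{Fix}(S_n)$.

An operator $T:E\to2^{E^*}$ is *monotone* if $\langle a-b,a^*-b^*\rangle\ge0$ whenever $a^*\in Ta$ and $b^*\in Tb$. It is *maximal* if no pair can be added to its graph without destroying this property.

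For a bifunction $f:C\times C\to\mathbb R$ we use the usual conditions, for all $x,y,z\in C$:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{\tau\downarrow0}f(\tau z+(1-\tau)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

Given such an $f$, a continuous monotone $A:C\to E^*$ and a convex lower semicontinuous $\psi:C\to\mathbb R$, set
$$F(x,y)=f(x,y)+\psi(y)-\psi(x)+\langle y-x,Ax\rangle. \tag{1.1}$$
The solution set of the *generalized mixed equilibrium problem* is
$$GMEP=\{x\in C:F(x,y)\ge0\ \text{ for all }y\in C\}.$$
The bifunction $F$ inherits (A1)–(A4). Indeed, (A1) and (A4) are immediate, (A2) follows from the monotonicity of $A$, and (A3) follows from the upper semicontinuity of $x\mapsto-\psi(x)+\langle y-x,Ax\rangle$.

The shrinking projection method is due to Takahashi, Takeuchi and Kubota [3]. Ceng et al. [4] applied it to an equilibrium problem, a maximal monotone operator and countably many relatively nonexpansive mappings. Zhang, Su and Cheng [1, Theorem 3.1] extended this to uniformly closed families and to the generalized $f$-projection of Wu and Huang [5], in uniformly convex and uniformly smooth spaces. Their proof rests on a series of lemmas about projections, resolvents and solution sets, and it repeatedly transfers residuals between $E$ and $E^*$.

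The most economical earlier approach to such schemes that we know is that of Kimura and Takahashi [6], who treat a fixed point problem. They obtain a limit in the intersection of the shrinking sets from a theorem on projections under Mosco convergence, and then insert this limit into the inequalities defining the sets. We borrow this order of argument. We also use the principle that the decrease of $\phi(w,\cdot)$ controls residuals, which underlies the strongly relatively nonexpansive sequences of Aoyama, Kohsaka and Takahashi [7]. In these approaches, an averaging step $J^{-1}(\lambda Ja+(1-\lambda)Jb)$ calls for a separate argument about norm convergence in $E^*$. For instance, the proofs of [8, Theorem 5.5] and the recent [9, Theorem 3.2] use the uniform convexity of $E^*$ and the uniform continuity of $J^{-1}$ on bounded sets.

Our simplification is to treat averaging steps and resolvent steps alike. Each satisfies an inequality whose remainder is a value of $\phi$, and adding the four inequalities gives one estimate, (3.5), for all the residuals. Norm convergence in $E^*$ never enters, so the theorem holds in every smooth, uniformly convex space. We also need no Cauchy estimate, no Mosco convergence theorem, no variational characterization of the projection, and no prior proof that the solution sets are closed and convex.

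The individual tools are known. Identity (2.1) is the three-point identity [10], and the equality behind Lemma 2.1(ii) is the bias–variance decomposition for Bregman distances (see [11]). Lemma 2.2(ii) is a local form of [12, Proposition 2]. The last lines of the main proof are Minty's segment argument, as in [13] and [1].

## 2. Preliminaries and lemmas

From now on $E$ is smooth and uniformly convex. We use the following textbook facts [14]. The space $E$ is reflexive, so its bounded closed convex subsets are weakly compact, and $\|\cdot\|^2$ is strictly convex. The mapping $J:E\to E^*$ is bijective and norm-to-weak* continuous. Since $\|Jb\|=\|b\|$, it follows that $\langle a,Jb\rangle$ and $\phi(a,b)$ are jointly continuous in $(a,b)$.

The next two results serve only to show that the iteration can be carried out. Let $r>0$.

- **(R1)** (Rockafellar [15].) If $T$ is maximal monotone, then $J_r=(J+rT)^{-1}J$ is single-valued and defined on all of $E$.
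- **(R2)** (Blum and Oettli [13]; see [16] for this form.) If $F$ satisfies (A1)–(A4) and $x\in E$, there is $u\in C$ with $F(u,y)+\frac1r\langle y-u,Ju-Jx\rangle\ge0$ for all $y\in C$.

Fix $\rho>0$ and a convex lower semicontinuous function $g:C\to\mathbb R$. (In [1] this function is also called $f$.) For $x\in E$, $v\in C$ and $D\subset C$, define
$$G(v,Jx)=\phi(v,x)+2\rho g(v),\qquad \Pi^g_Dx=\operatorname*{arg\,min}_{v\in D}G(v,Jx).$$

**Lemma 2.1.** *Let $w,a,b,c\in E$ and $\lambda\in[0,1]$.*

(i) *If $\langle c-w,Jb-Jc\rangle\ge0$, then $\phi(w,c)+\phi(c,b)\le\phi(w,b)$.*

(ii) *If $Jc=\lambda Ja+(1-\lambda)Jb$, then $\phi(w,c)+(1-\lambda)\phi(c,b)\le\lambda\phi(w,a)+(1-\lambda)\phi(w,b)$.*

**Proof.** Expanding the definition of $\phi$ gives
$$\phi(w,b)=\phi(w,c)+\phi(c,b)+2\langle c-w,Jb-Jc\rangle, \tag{2.1}$$
which proves (i). For (ii), average (2.1) for $a$ and for $b$ with weights $\lambda$ and $1-\lambda$. The pairings cancel, and we discard $\lambda\phi(c,a)\ge0$. □

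**Lemma 2.2.** *Put $\Delta(a,b)=\|a\|^2+\|b\|^2-2\|\frac{a+b}2\|^2$.*

(i) *If $h-\|\cdot\|^2$ is a real convex function on a convex set $D$ and $b$ minimizes $h$ on $D$, then $\Delta(a,b)\le h(a)-h(b)$ for all $a\in D$. In particular, $\Delta\le\phi$.*

(ii) *If $a_n\to p$, and $\Delta(a_n,b_n)\to0$ or $\phi(a_n,b_n)\to0$, then $b_n\to p$.*

**Proof.** (i) We have $\Delta(a,b)\le h(a)+h(b)-2h(\frac{a+b}2)\le h(a)-h(b)$. For the last assertion take $h=\phi(\cdot,b)$ and $D=E$.

(ii) The triangle inequality gives $\Delta(a,b)\ge\frac12(\|a\|-\|b\|)^2$. So in either case $\Delta(a_n,b_n)\to0$ and $\|b_n\|\to\|p\|$, whence $\|p+b_n\|\to2\|p\|$. If $p=0$ we are done. Otherwise apply uniform convexity to the unit vectors $p/\|p\|$ and $b_n/\|b_n\|$. □

**Lemma 2.3.** *Let $x_0\in C$ and $h=G(\cdot,Jx_0)$, and let $D\subset C$ be nonempty, closed and convex. Then the sets $\{v\in D:h(v)\le m\}$, $m\in\mathbb R$, are weakly compact, and $h$ has exactly one minimizer on $D$.*

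**Proof.** Choose $\delta>0$ such that $g(v)\ge g(x_0)-1$ for $v\in C$ with $\|v-x_0\|\le\delta$. By convexity, $g(v)\ge g(x_0)-1-\|v-x_0\|/\delta$ on all of $C$. Since $\phi(\cdot,x_0)$ grows quadratically, the closed convex sets in question are bounded, hence weakly compact. Those with $m>\inf_Dh$ are nonempty and nested, so they have a common point. This point is a minimizer, and it is unique because $h$ is strictly convex. □

## 3. Main results

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of a smooth, uniformly convex real Banach space $E$. Suppose that*

- *$\{S_n\}_{n\ge0}$ is a uniformly closed family of relatively quasi-nonexpansive self-mappings of $C$;*
- *$T:E\to2^{E^*}$ is maximal monotone;*
- *$F$ is given by (1.1), where $f$ satisfies (A1)–(A4), $A$ is continuous and monotone, and $\psi$ is convex and lower semicontinuous;*
- *$\rho>0$, and $g:C\to\mathbb R$ is convex and lower semicontinuous;*
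- *$\Gamma=GMEP\cap T^{-1}0\cap\bigcap_n\operatorname{Fix}(S_n)$ is nonempty.*

*Let $\alpha_n,\beta_n\in[0,1]$ and $r_n>0$ satisfy $\limsup\alpha_n<1$, $\limsup\beta_n<1$ and $\liminf r_n>0$. Starting from any $x_0\in C_0=C$, define*
$$
\begin{aligned}
&z_n=J^{-1}\big(\alpha_nJx_n+(1-\alpha_n)JS_nx_n\big),\\
&y_n=J^{-1}\big(\beta_nJx_n+(1-\beta_n)JJ_{r_n}z_n\big),\\
&u_n\in C\ \text{ with }\ F(u_n,y)+\tfrac1{r_n}\langle y-u_n,Ju_n-Jy_n\rangle\ge0\quad\forall y\in C,\\
&C_{n+1}=\{v\in C_n:G(v,Ju_n)\le\beta_nG(v,Jx_n)+(1-\beta_n)G(v,Jz_n)\le G(v,Jx_n)\},\\
&x_{n+1}=\Pi^g_{C_{n+1}}x_0 .
\end{aligned}\tag{3.1}
$$
*Then the iteration is well defined, $\Pi^g_\Gamma x_0$ is a single point, and $x_n\to\Pi^g_\Gamma x_0$ in norm.*

**Proof.** Write $s_n=S_nx_n$, $t_n=J_{r_n}z_n$ and $h=G(\cdot,Jx_0)$. In the definition of $C_{n+1}$ the terms $2\rho g(v)$ cancel, so $G(v,J\,\cdot)$ may be replaced there by $\phi(v,\cdot)$. The terms $\|v\|^2$ cancel too, leaving two continuous affine inequalities in $v$. Hence each $C_n$ is closed and convex.

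*First, we estimate one pass of the iteration.* Given $x_n\in C$, the points $z_n,t_n,y_n,u_n$ exist by (R1) and (R2). Since $(Jz_n-Jt_n)/r_n\in Tt_n$, the monotonicity of $T$ and condition (A2) for $F$ give, respectively,
$$\langle t_n-a,a^*\rangle\le\tfrac1{r_n}\langle t_n-a,Jz_n-Jt_n\rangle\qquad(a^*\in Ta), \tag{3.2}$$
$$F(a,u_n)\le\tfrac1{r_n}\langle u_n-a,Jy_n-Ju_n\rangle\qquad(a\in C). \tag{3.3}$$
Let $w\in\Gamma$ and $V=\phi(w,\cdot)$. For $a=w$ and $a^*=0$ both left sides are nonnegative, so Lemma 2.1(i) applies to $t_n$ and $u_n$. Lemma 2.1(ii) applies to $z_n$ and $y_n$. As $V(s_n)\le V(x_n)$, we obtain
$$
\begin{aligned}
V(z_n)+(1-\alpha_n)\phi(z_n,s_n)&\le V(x_n),\\
V(t_n)+\phi(t_n,z_n)&\le V(z_n),\\
V(y_n)+(1-\beta_n)\phi(y_n,t_n)&\le\beta_nV(x_n)+(1-\beta_n)V(t_n),\\
V(u_n)+\phi(u_n,y_n)&\le V(y_n).
\end{aligned}\tag{3.4}
$$
Dropping the remainders gives $V(u_n)\le\beta_nV(x_n)+(1-\beta_n)V(z_n)\le V(x_n)$. Thus $\Gamma\subset C_n$ implies $\Gamma\subset C_{n+1}$, and then $x_{n+1}$ exists by Lemma 2.3. By induction, the iteration is well defined and $\Gamma\subset\bigcap_nC_n$.

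Now keep the remainders, multiply the first two lines of (3.4) by $1-\beta_n$, and add all four lines:
$$
\phi(u_n,y_n)+(1-\beta_n)\big[\phi(y_n,t_n)+\phi(t_n,z_n)+(1-\alpha_n)\phi(z_n,s_n)\big]\le V(x_n)-V(u_n). \tag{3.5}
$$

*Second, we find the limit.* For $n\ge1$ the numbers $h(x_n)=\min_{C_n}h$ are nondecreasing and at most $h(w)$. Let $m$ be their limit. The sets $\{v\in C_n:h(v)\le m\}$ are nonempty, nested and weakly compact, so they have a common point. For any such point $p$, Lemma 2.2 gives
$$\Delta(p,x_n)\le h(p)-h(x_n)\le m-h(x_n)\to0,\qquad\text{and so}\qquad x_n\to p .$$
In particular $p$ is the only common point, so every $v\in\Gamma\setminus\{p\}$ has $h(v)>m\ge h(p)$. It therefore remains only to show that $p\in\Gamma$.

*Next, we show that every stage converges to $p$.* Since $p\in C_{n+1}$, we have $\phi(p,u_n)\le\phi(p,x_n)\to0$, so $u_n\to p$ by Lemma 2.2(ii). By the continuity of $V$, the right side of (3.5) tends to $0$. The factors $1-\alpha_n$ and $1-\beta_n$ are eventually bounded away from $0$, so all four values of $\phi$ in (3.5) tend to $0$. Applying Lemma 2.2(ii) to them from left to right yields
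$$y_n\to p,\qquad t_n\to p,\qquad z_n\to p,\qquad s_n\to p .$$

*Finally, we pass to the limit.* Since $x_n-s_n\to0$, uniform closedness gives $p\in\bigcap_n\operatorname{Fix}(S_n)$. The right sides of (3.2) and (3.3) tend to $0$, because $\langle\cdot,J\cdot\rangle$ is continuous and $\liminf r_n>0$. So (3.2) gives $\langle p-a,0-a^*\rangle\ge0$ whenever $a^*\in Ta$, and $0\in Tp$ by maximality.

Likewise, (3.3) and (A4) give $F(a,p)\le0$ for all $a\in C$. For $y\in C$ and $a_\tau=\tau y+(1-\tau)p$ with $0<\tau<1$, it follows that
$$0=F(a_\tau,a_\tau)\le\tau F(a_\tau,y)+(1-\tau)F(a_\tau,p)\le\tau F(a_\tau,y).$$
Hence $F(a_\tau,y)\ge0$, and (A3) gives $F(p,y)\ge0$. Thus $p\in\Gamma$. □

**Remark 3.2.** Theorem 3.1 contains [1, Theorem 3.1]. That theorem assumes in addition that $E$ is uniformly smooth, and that $g$ is the restriction of a convex lower semicontinuous function on $E$ whose domain contains $C$ in its interior.

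**Remark 3.3.** The closedness and convexity of $\Gamma$ follow from the theorem, so $\Pi_\Gamma^g$ is a generalized $f$-projection in the usual sense. Indeed, take $g=0$ and let $x_0$ lie in the closed convex hull of $\Gamma$. Then $x_0\in C_n$ for all $n$, so $x_n=x_0$ for all $n$, and therefore $x_0\in\Gamma$.

## 4. Examples

The following examples show that both additional hypotheses in Remark 3.2 exclude cases covered by Theorem 3.1.

**Example 1.** Let $|\cdot|$ be the Hilbert norm of $E=\ell^2(\mathbb R^2)$, and let $|\cdot|_q$ be the $\ell^q$ norm of $\mathbb R^2$. With $q_k=1+1/k$, the equivalent norm
$$\|\xi\|^2=|\xi|^2+\sum_{k\ge1}|\xi_k|_{q_k}^2$$
is uniformly convex and smooth, but not uniformly smooth.

**Proof.** The parallelogram law gives $\Delta(a,b)\ge\frac12|a-b|^2$, which implies uniform convexity.

Each summand is convex and differentiable. In a fixed direction, its difference quotients with step $0<|\tau|\le1$ lie between those with steps $-1$ and $1$, which are absolutely summable in $k$. So the series may be differentiated term by term, and the norm is smooth.

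Let $e_k,e_k'$ be the two coordinate vectors of the $k$th block, divided by $\sqrt2$. They are unit vectors, and for $\tau>0$,
$$\|e_k\pm\tau e_k'\|^2=\tfrac12\big[1+\tau^2+(1+\tau^{q_k})^{2/q_k}\big]\longrightarrow1+\tau+\tau^2\ge(1+\tau/2)^2\qquad(k\to\infty).$$
Thus the modulus of smoothness at $\tau$ is at least $\tau/2$. □

**Example 2.** On the closed unit ball $C$ of a nonzero space $E$, the function $g(v)=-\sqrt{1-\|v\|}$ is convex and continuous, so it is admissible in Theorem 3.1. Its radial slope at the unit sphere is infinite. Hence no convex extension of $g$ is finite on a neighbourhood of $C$.
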